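\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ty}{\tilde y}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\begin{frontmatter}

\title{Attack, Then Mix: Interpolated Adversarial Training Is Exponentially More Powerful than Its Two Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interpolated Adversarial Training (IAT) attacks two training examples and then mixes them. It was designed to recover the clean accuracy that adversarial training gives up, and existing theory treats the mixing as a regularizer. We prove that it can do what no per-example regularizer can. We work in the usual model of gradient descent with finite precision and large batches. We construct a task in dimension $d$ on which one IAT update of a ReLU network with two hidden layers reaches zero standard error and zero robust error. On the same task, adversarial training, Mixup, Manifold Mixup and all their sums and sequences need $2^{\Omega(d)}$ computation to beat a fixed trade-off between the two errors. This holds for every architecture and attack, even if $\Omega(d)$ clean examples are mixed at a time. The reason is that an attack writes the label into the input. An IAT gradient can therefore use two labels jointly, while a Mixup gradient uses one at a time. We also show that this is the exact difference between the methods. Up to polynomial factors, IAT is equivalent to statistical queries on two labeled examples, and Mixup to queries on one labeled and one unlabeled example.
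\end{abstract}

\begin{keyword}
Adversarial Robustness \sep Mixup \sep Standard Test Error \sep Statistical Queries
\end{keyword}

\end{frontmatter}

\section{Introduction}

A network trained against an adversary \citep{madry} usually makes more mistakes on clean inputs than one trained normally. \citet{lamb} found that much of this loss disappears when the adversarial examples are interpolated by Mixup \citep{mixup} or Manifold Mixup \citep{manifold}. Their method, Interpolated Adversarial Training (IAT), lowered the standard error of a robust CIFAR-10 model from 12.32\% to 6.45\% at about the same measured robustness. They asked how much of the loss is forced by the data, and how much better methods can remove.

Their analysis expands the IAT loss to second order and obtains adversarial training plus a regularizer. If that were a complete description, interpolation would be a convenience. A better penalty or architecture could replace it, or one could add the Mixup loss of the clean data to the adversarial loss. We show that in general none of these replacements works. The loss of accuracy can be unavoidable for all of them and yet vanish under IAT.

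\textbf{Our contribution:} We determine what IAT can learn, and separate it from its two components.
\begin{itemize}
\item We classify training methods by how many labels one term of the loss can use jointly. Adversarial training and Mixup use one. IAT uses two: Section~\ref{sec:queries}.
\item We construct a task with a perfectly robust classifier on which every one-label method needs exponential computation to beat a fixed linear trade-off between standard and robust error. The bound is unconditional, and a linear classifier attains the trade-off: Section~\ref{sec:lower}.
\item We prove that one IAT update of a small ReLU network brings both errors to zero on this task, and that they stay zero: Section~\ref{sec:upper}.
\item On a variant of the task, we show that plain Mixup learns a perfectly robust classifier while every form of per-example adversarial training does no better than chance under attack: Section~\ref{sec:upper}.
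\item We prove that IAT is equivalent to statistical queries on labeled pairs, and Mixup to queries on pairs with one label: Section~\ref{sec:exact}.
\end{itemize}

These results concern what the training methods can do when the network may be chosen freely. Our task and networks are constructed for the proofs. We do not claim that the same mechanism produces the gains observed on CIFAR-10.

\section{Related Work}

\textbf{Sources of the trade-off:} \citet{tsipras} give a distribution on which no classifier is both accurate and robust. We borrow their pairing of an accurate but fragile feature with a stable but noisy one. Image classes, however, appear to be well separated \citep{yang}. A trade-off can then still come from the model class \citep{nakkiran} or from the estimator \citep{raghunathan}. Given an oracle for robust empirical risk minimization, VC classes are now known to be robustly learnable at the standard rates \citep{montasser,hanneke}, which directs attention to the optimizer. \citet{bubeck} prove a statistical query lower bound for robust learning on a linearly separable task, and \citet{degwekar} give cryptographic analogues. These results separate robust from standard learning. Ours separates one robust training method from the others.

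\textbf{Theory of interpolation based training:} \citet{zhang21} and \citet{carratino} describe Mixup by data-dependent regularizers, and \citet{lamb} do the same for IAT. \citet{oh} prove an exponential gap in sample complexity between Mixup and plain training for logistic regression. \citet{zou} prove a gain in feature learning for a two-layer network. These works compare two losses on a fixed model. Our lower bound holds for all models and losses at once.

\textbf{Gradient descent and statistical queries:} Statistical queries are due to \citet{kearns}. Extending \citet{abbe20}, \citet{abbe21} show that ordinary gradient descent with large batches and finite precision is equivalent to them. We use their training model, and Theorem~\ref{thm:exact} adapts their technique of storing query answers in weights. Queries on several examples were introduced by \citet{bkw}. The closest result to our separation is that of \citet{fg}, who show that queries on $k+1$ examples can be exponentially stronger than queries on $k$. We separate by the number of \emph{labels}: two labeled examples beat $\Omega(d)$ examples of which one is labeled.

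\textbf{Other ideas we use:} \citet{kurakin} observed that an attack can leak the label into the input, and treated this as a defect. Our task hides a bit with a secret symmetric matrix, as in the key distribution scheme of \citet{blom}. Reading the support of a parity from one gradient step on a biased distribution follows \citet{daniely}. The second step of our key lemma is a version of the Fourier argument of \citet{blum94}.

\section{Background}

\subsection{Standard and Robust Error}

Let $\D$ be a distribution on $\R^d\times\{\pm1\}$. For a classifier $h$, put
\[
\Err_0(h)=\Pr[h(x)\ne y],\qquad
\Err_\epsilon(h)=\Pr[\,h(z)\ne y\text{ for some }z\text{ with }\|z-x\|_\infty\le\epsilon\,].
\]
A network $f_\theta$ classifies by its sign. The cross-entropy loss with a soft label $y\in[-1,1]$ is
\[
\ell(q,y)=\log(2\cosh(q/2))-yq/2,\qquad \partial_q\ell(q,y)=\tfrac12(\tanh(q/2)-y).
\]

\subsection{Adversarial Training, Mixup and IAT}

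The PGD attack starts at $x$ and repeatedly steps along $\sgn\nabla_x\ell(f_\theta(\cdot),y)$, with $\sgn 0=0$. After each step it projects onto the $\epsilon$-ball. We denote its output by $\hat x$. Any schedule whose step lengths add up to at least $\epsilon$ may be used. This includes FGSM and the seven steps of length $\epsilon/4$ in \citet{lamb}.

Let $(x,y),(x',y')$ be independent examples, let $\lambda$ be uniform on $[0,1]$, and put $\ty=\lambda y+(1-\lambda)y'$. Define
\[
\Lc_c=\E\,\ell\big(f_\theta(\lambda x+(1-\lambda)x'),\ty\big),\qquad
\Lc_a=\E\,\ell\big(f_\theta(\lambda\hat x+(1-\lambda)\hat x'),\ty\big).
\]
Mixup follows the gradient of $\Lc_c$. IAT follows the gradient of $\Lc=(\Lc_c+\Lc_a)/2$, with $\hat x,\hat x'$ held fixed during differentiation. Manifold Mixup interpolates at a hidden layer instead. These choices of loss, attack and $\lambda$ are for our positive results. The lower bound allows any.

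\subsection{Gradient Descent with Finite Precision}\label{sec:model}

Following \citet{abbe21}, we train $M$ parameters for $T$ updates. Each update averages the gradient over $B$ fresh independent draws, where a draw consists of the examples and mixing weights in one term of the loss. Each gradient $\nabla_\theta\ell(f_\theta(\cdot),y)$ has entries in $[-1,1]$, after clipping if necessary. The learner receives a vector $g\in\tau\Z^M$ within $3\tau/4$ of the batch average in every coordinate. We call such a $g$ an \emph{admissible rounding} at precision $\tau$. In our positive results the update is $\theta\leftarrow\theta-\eta g$, and clipping never occurs.

We assume throughout that
\begin{equation}\label{eq:batch}
B\ge128\,\tau^{-2}\ln(2TM/\delta).
\end{equation}
By Hoeffding's inequality, with probability at least $1-\delta$ every coordinate of every batch average is then within $\tau/8$ of its expectation. On this event,
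\begin{equation}\label{eq:round}
\|g-\text{population gradient}\|_\infty\le7\tau/8\quad\text{at every update.}
\end{equation}
A method learns if it succeeds for all admissible roundings. Section~\ref{sec:lower} also treats independent Gaussian noise in place of rounding.

Some limit on precision is necessary for a lower bound over all architectures. When $\tau<1/(8B)$, ordinary training of a suitable network can simulate any efficient learning algorithm \citep{abbe21}. See \citet{barzilai} for the ways in which query models differ from exact SGD.

\section{Interpolated Adversarial Training as a Query Algorithm}\label{sec:queries}

A \emph{query} is a function $\phi$ of independent examples with values in $[-1,1]$. A \emph{valid answer} at tolerance $\tau_0$ is a number within $\tau_0$ of $\E\phi$. A query algorithm asks queries adaptively and then outputs a classifier. We distinguish three kinds of query.
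\begin{center}
\begin{tabular}{lll}
\hline
Kind & Form & Training method\\\hline
unary & $\phi(x,y)$ & standard and adversarial training\\
one-label of order $k$ & $\phi(x_1,y_1,x_2,\dots,x_k)$ & Mixup or Manifold Mixup of $k$ examples\\
pair & $\phi(x,y,x',y')$ & IAT\\\hline
\end{tabular}
\end{center}

\begin{proposition}\label{prop:sim}
For each method in the table and every network, there is an algorithm making $TM$ queries of the listed kind, at tolerance $\tau/8$, with the following property. For any valid answers, with probability at least $1-\delta$ over the batches, its output is the result of training with admissible roundings.
\end{proposition}

Unary queries cover every loss computed from one example. This includes any attack, TRADES \citep{trades}, gradient penalties and per-example augmentation. They also cover the validation scores used in architecture search. The second-order surrogate of \citet{lamb} involves the second example only through the first two moments of the clean and attacked inputs, and these too are unary queries.

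Unary queries are one-label queries of order one. So one-label algorithms cover all sums, schedules and ensembles of these methods with Mixup on clean data.

\textbf{Why attacking before mixing adds power:} The Mixup loss of a pair is $\lambda\ell(q,y)+(1-\lambda)\ell(q,y')$, and the prediction $q$ is computed from the inputs alone. No term uses both labels. In IAT, $q$ is computed from $\hat x$ and $\hat x'$, and $\hat x'$ was computed from $y'$. The gradient can therefore contain the product $yy'$. With an attack that ignores the true label, IAT would again be a one-label method.

\section{The Learning Task}\label{sec:task}

\textbf{Data:} Let $n$ be a multiple of $8$ and $d=4n+3$. Fix $\epsilon,p\in(0,1/2]$ and $\rho\in(0,1]$. A \emph{key} is a pair $(S,K)$. Here $S\subset[n]$ has size $n/2$, and $K$ is a symmetric matrix over $\F_2$, indexed by $0,\dots,n$, with $(K_{01},\dots,K_{0n})\ne0$. Let $s\in\{0,1\}^n$ be the indicator of $S$. For $v\in\{\pm1\}^n$, put
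\[
\chi_S(v)=\prod_{j\in S}v_j,\qquad m_S(v)=\frac12+\frac1n\sum_{j\in S}v_j\in[0,1].
\]
An example from $\D_{S,K}$ is drawn in three steps.
\begin{enumerate}
\item Draw $a\in\F_2^n$ uniformly and compute $(r,b)=K(1,a)\in\F_2\times\F_2^n$. Put $R=(-1)^r$ and $u=(a,b,a+b)$, regarded as a vector in $\{0,1\}^{3n}$.
\item With probability $1-\rho$, draw $v$ uniformly and put $y^\circ=\chi_S(v)$. Otherwise, draw $v$ with density $1+R\chi_S(v)m_S(v)$ relative to the uniform law, and let $y^\circ$ be an independent uniform sign.
\item Let $\xi$ be an independent sign with $\Pr[\xi=-1]=p$. Output
\[
y=\chi_S(v),\qquad x=\big(0,\ \tfrac\epsilon2y^\circ,\ \xi y^\circ,\ v,\ 2u-1\big)\in[-1,1]^d.
\]
\end{enumerate}
We call the first three coordinates \emph{blank}, \emph{fragile} and \emph{noisy}. For $z\in\R^d$ we write $z_0$ for the blank coordinate and $z^v,z^u$ for the last two blocks.

The sign of the fragile coordinate has $(\Err_0,\Err_\epsilon)=(\rho/2,1)$. The sign of the noisy coordinate has both errors equal to
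\[
p_\rho=(1-\rho)p+\rho/2\ \ge\ p.
\]
The classifier $\prod_{j\in S}\sgn z^v_j$ has both errors equal to zero, so the data force no trade-off.

The sign $R$ is not part of the input, but the product $RR'$ can be computed from two inputs. Indeed, symmetry of $K$ gives $r'+a\cdot b'=r+a'\cdot b$ over $\F_2$. Hence
\begin{equation}\label{eq:phase}
\langle u,u'\rangle\equiv a\cdot b'+a'\cdot b\equiv r+r'\pmod 2.
\end{equation}
In particular $\sum_iu_i=\langle u,u\rangle$ is even. We will see that $yy'RR'$ is correlated with $v_j$ exactly when $j\in S$.

\textbf{Architecture:} For $0<\gamma<1/6$, let $\sigma$ be $0$ on $(-\infty,1/3]$, $1$ on $[1/3+\gamma,\infty)$, and linear in between. Put $\omega(t)=\sigma(t)-\sigma(-t)$. Let $\psi$ be the continuous piecewise linear function with $\psi(t+1)=-\psi(t)$, breakpoints $\{\frac1{16},\frac3{16},\frac7{16}\}+\Z$, and
\[
\psi(\tfrac1{16})=\tfrac9{64},\qquad\psi(\tfrac3{16})=\tfrac{13}{64},\qquad\psi(\tfrac7{16})=\tfrac1{64}.
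\]
It is positive on $(-\frac12,\frac12)$ and $1$-Lipschitz. Its slope is $\frac14$ on $(-\frac9{16},\frac1{16})$ and $\frac12$ on $(\frac1{16},\frac3{16})$. The network is
\begin{equation}\label{eq:net}
f_w(z)=\psi\Big(\frac{z_0}{8\epsilon}+\sum_{i=1}^{3n}\sigma(z^u_i)+\sum_{j=1}^nw_j\,\omega(z^v_j)\Big).
\end{equation}
We need $\psi$ only on an interval of length $O(n)$, so this is a ReLU network with two hidden layers and $O(d)$ units. We train $w\in\R^n$, starting from $0$. Neither the network nor its initialization depends on the key.

\section{Theoretical Analysis}

Section~\ref{sec:lower} gives the lower bound for one-label methods, Section~\ref{sec:upper} the guarantee for IAT, and Section~\ref{sec:exact} the converse of Proposition~\ref{prop:sim}. The main lemma is in \ref{app:lemma}, and all remaining proofs are in \ref{app:proofs}.

\subsection{The trade-off without IAT}\label{sec:lower}

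Write $\Delta=2(n+1)^32^{-n/2}$.

\begin{theorem}\label{thm:lower}
Consider a randomized algorithm that makes $q\le2^{n/8}$ one-label queries of order at most $n/2$ to $\D_{S,K}$, at tolerance $2^{-n/8}$, and outputs an arbitrary classifier $h$. There is a rule giving valid answers such that, with probability at least $1-4(n+1)^32^{-n/8}$ over a uniform key and the algorithm's coins,
\begin{equation}\label{eq:frontier}
(1-p)\Err_0(h)+p\Err_\epsilon(h)\ \ge\ p_\rho-2^{-n/8}.
\end{equation}
Suppose instead that each answer is an average over $B$ draws made after the query is chosen, plus independent $N(0,\varsigma^2)$ noise. Then the same conclusion holds, with failure probability larger by at most $\sqrt{q(\Delta+1/B)}/(2\varsigma)$.
\end{theorem}

By Proposition~\ref{prop:sim}, the bound applies to every one-label training method with $TM\le2^{n/8}$ and $\tau\ge2^{3-n/8}$. For example, take $p=0.12$ and $n$ large. A robust error of at most 50\% then forces a standard error above 6.8\%. A standard error of at most 1\% forces a robust error above 92\%.

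The trade-off is tight. The left side of \eqref{eq:frontier} equals $p_\rho$ for the noisy coordinate and $p_\rho+p\rho/2$ for the fragile one. For $p=1/2$, the theorem says that the average of the two errors is essentially no better than for a constant classifier.

\subsection{The effect of IAT on the trade-off}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\kappa=\rho^2/(384n)$. Suppose that $\kappa/\tau$ is an integer and $\tau\ge2^{3-n/8}$. Train the network \eqref{eq:net}, with $\gamma=\tau/16$, by IAT with step size $\eta=1/(2\kappa)$. For every key, with probability at least $1-\delta$ and for all admissible roundings, the iterates satisfy
\[
\Err_0(f_{w_t})=\Err_\epsilon(f_{w_t})=0\qquad\text{for all }1\le t\le T.
\]
If $\gamma\le\kappa/(4n)$, the first update also reaches zero error when $g$ is any real vector within $\kappa/(4n)$ of the population gradient in each coordinate.
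\end{theorem}

The two theorems apply with the same resources. For $\rho\ge1/n$ and large $n$, take $\tau=\kappa$ and $\delta=2^{-n}$. Then a single batch size $B=O(n^3/\rho^4)$ satisfies \eqref{eq:batch} whenever $TM\le2^{n/8}$. IAT succeeds in one update. If we remove the attack, or only the mixing of the attacked examples, then \eqref{eq:frontier} applies to every network.

The other weights of \eqref{eq:net} need not be frozen by hand. Pass the last sum through a linear unit with no bias and outgoing weight $\Lambda$, and divide the loss and the step size by $\Lambda$. Then $\Lambda w$ evolves as $w$ did before. For $\Lambda=\mathrm{poly}(n,1/\tau,1/\epsilon)$ large enough, the gradient of every other weight is below $\tau/4$ and is rounded to zero.

The same construction separates Mixup from adversarial training.

\begin{corollary}\label{cor:mixup}
Let $\rho=1$, and obtain $\D'_{S,K}$ from $\D_{S,K}$ by setting the blank coordinate to $-\epsilon y$. This task is linearly separable. With the query budget, tolerance and probability of Theorem~\ref{thm:lower}, every unary query algorithm can be given valid answers that force $\Err_\epsilon\ge1/2-2^{-n/8}$. With the network and precision of Theorem~\ref{thm:upper}, one update of plain Mixup with step size $1/(4\kappa)$ reaches $\Err_\epsilon=0$ with probability at least $1-\delta$.
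\end{corollary}

\subsection{The exact power of IAT and Mixup}\label{sec:exact}

We now allow any distribution on $X\times\{\pm1\}$, where $X\subset\R^d$ is finite and has a blank coordinate $x_0=0$. Padding provides one. Let $\enc$ be a ReLU network that ignores this coordinate and maps $X$ injectively to binary strings. We mix at the layer $(z,\enc(z))$, which is Manifold Mixup at a fixed layer. If each feature takes at most two values, as in Section~\ref{sec:task}, then $\enc$ can be affine and this is ordinary input Mixup.

We describe a query algorithm as follows. Its queries are $\{0,1\}$-valued, and its answers are multiples of $\tau_0$. Each query is computed by a Boolean circuit from the encoded examples and the earlier answers. Its output is the sign of a ReLU network $H(z,\text{answers})$. Its \emph{size} is the total size of these circuits, $H$ and $\enc$.

If size is ignored, this form loses nothing. A real query can be split into binary digits, and random coins can be drawn in advance. As for the output, consider the points of $X$, and the closed $\epsilon$-balls around them, on which a given classifier is constant. Grouped by predicted label, they form two disjoint compact sets, which some ReLU network separates.

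\begin{theorem}\label{thm:exact}
Let $\mathcal A$ be an algorithm of size $\Sigma$ making $q$ queries at tolerance $\tau_0\le1$. Suppose that either
\begin{enumerate}
\item[(a)] its queries are pair queries, and we train by IAT; or
\item[(b)] its queries are one-label queries of order two, and we train by Mixup.
\end{enumerate}
There is a ReLU network of size $\mathrm{poly}(\Sigma,1/\tau_0,1/\delta)$, with $O(q)$ trained parameters and a possibly random initialization, that has the following property. Train it for $O(q)$ updates with step size $1$ and a suitable precision $\tau=\Theta(\min\{\tau_0,\delta\})$. For every distribution on $X\times\{\pm1\}$, with probability at least $1-2\delta$ and for all admissible roundings, the resulting classifier equals, on all of $\R^d$, the output of $\mathcal A$ for some valid answers.
\end{theorem}

Together with Proposition~\ref{prop:sim}, this says how much of the trade-off IAT can remove on a given family of distributions. Up to polynomial changes in the number of queries and the tolerance, IAT reaches exactly the error pairs $(\Err_0,\Err_\epsilon)$ that pair queries reach. In this sense no loss built from two examples improves on it. Writing $<$ for ``is simulated by, and can be exponentially weaker than'', we have
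\[
\text{adversarial training}\ <\ \text{Mixup}\ <\ \text{IAT}\ <\ \text{learning from samples}.
\]
The last separation holds because pair queries cannot efficiently learn parities under the uniform distribution \citep{bkw}.

The characterization also shows when the advantage disappears. If a classifier $h$ is already known, replacing $y'$ by $h(x')$ turns a pair query into a one-label query and changes its mean by at most $2\Err_0(h)$. This is why Theorem~\ref{thm:lower} needs a fraction $\rho$ of examples whose labels are hard to predict. If the input marginal is known, then a pair query can be estimated within $\tau_0$ from $\tilde O(\tau_0^{-3}\log(1/\delta))$ unary queries at tolerance $\tau_0/12$ \citep[Theorem~1.3]{fg}. So the exponential gain from interpolation requires an unknown input distribution.

\section{Conclusion}

Mixing adversarial examples is not in general a form of regularization. It lets a gradient use two labels at once, and this can remove a trade-off between accuracy and robustness that binds adversarial training and Mixup on every architecture. Pair queries describe exactly how far the effect can go. It remains open whether a superpolynomial gain can occur for a standard architecture with random initial weights.

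\appendix

\section{Lemma on One-Label Queries}\label{app:lemma}

Write $\mu_{S,K}(\phi)$ for the mean of a query under $\D_{S,K}$.

\begin{lemma}\label{lem:key}
For every one-label query $\phi$ of order $k\le n/2$ there is a number $\mu_0(\phi)$, not depending on the key, such that for a uniform key
\[
\E_{S,K}\big(\mu_{S,K}(\phi)-\mu_0(\phi)\big)^2\le\Delta.
\]
For $k=1$, $\mu_0$ is the expectation under the following law. The variables $(v,u)$, $\xi$ and $(y,y^\circ)$ are independent, and $y^\circ$ is uniform. With probability $1-\rho$ we set $y=y^\circ$, and otherwise $y$ is an independent uniform sign.
\end{lemma}

\begin{proof}
The sampling procedure makes sense for every symmetric $K$, and at least half of these matrices are allowed in a key. So we let $K$ be uniform over all symmetric matrices and prove the bound $\Delta/2$.

\emph{Step 1: dependence on $K$.} Fix $S$. Let $A=(a_1,\dots,a_k)$, and let $F_A(K)$ be the conditional mean of $\phi$ given $A$ and $K$. Then $|F_A|\le1$ and $\mu_{S,K}(\phi)=\E_AF_A(K)$.

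The characters of the additive group of symmetric matrices are
\[
e_Q(K)=(-1)^{\sum_{i\le j}Q_{ij}K_{ij}},
\]
indexed by the polynomials $Q(\zeta)=\sum_{i\le j}Q_{ij}\zeta_i\zeta_j$ on $\F_2^{n+1}$. They satisfy $e_Q(\zeta\zeta^\top)=(-1)^{Q(\zeta)}$. Put
\[
W_A=\{\zeta\in\F_2^{n+1}:\ \zeta\cdot(1,a_i)=0\text{ for all }i\le k\}.
\]
The function $F_A$ depends on $K$ only through the vectors $K(1,a_i)$. Hence $F_A(K+\zeta\zeta^\top)=F_A(K)$ for $\zeta\in W_A$. The Fourier coefficient $\hat F_A(Q)$ is therefore zero unless $Q$ vanishes on $W_A$.

Fix $Q\ne0$. Since $\zeta_i^2=\zeta_i$, it is a nonzero multilinear polynomial of degree at most two. So it equals $1$ on at least a quarter of all points, that is, on at least $2^{n-1}$ points. None of these is $0$. After discarding $(1,0,\dots,0)$, at least $2^{n-2}$ remain, each of the form $(\zeta_0,\bar\zeta)$ with $\bar\zeta\ne0$. Let $Z$ count those that lie in $W_A$.

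Each lies in $W_A$ with probability $2^{-k}$. For two distinct points, these events are independent if their parts $\bar\zeta$ differ, and disjoint otherwise. Thus $\Var Z\le\E Z$, and Chebyshev's inequality gives
\[
\Pr_A[Q\text{ vanishes on }W_A]\le\Pr[Z=0]\le1/\E Z\le2^{k+2-n}.
\]
By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:step1}
\Var_K\mu_{S,K}(\phi)=\sum_{Q\ne0}\big(\E_A\hat F_A(Q)\big)^2
\le2^{k+2-n}\,\E_A\sum_Q\hat F_A(Q)^2\le2^{k+2-n}.
\end{equation}

\emph{Step 2: dependence on $S$.} Let $\mu_S=\E_K\mu_{S,K}(\phi)$. Let $\E_*$ denote expectation under a law in which $K,a_i,\xi_i$ are drawn as before, while $v_1,\dots,v_k,y_1^\circ,\dots,y_k^\circ,y_1$ are uniform and independent of everything else. These variables determine the arguments of $\phi$, and their law does not involve $S$. Put
\[
\pi_i=(1-\rho)y_i^\circ+\rho R_im_S(v_i)\in[-1,1].
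\]
In the actual task, given $R_i$, the pair $(v_i,y_i^\circ)$ has density $1+\chi_S(v_i)\pi_i$. Given $v_1$, the label $y_1$ has density $1+y_1\chi_S(v_1)$. Hence $\mu_S=\E_*[\phi\Lambda_S]$, where
\begin{align*}
\Lambda_S&=\big(1+y_1\chi_S(v_1)\big)\prod_{i=1}^k\big(1+\chi_S(v_i)\pi_i\big)\\
&=\big(1+y_1\pi_1+\chi_S(v_1)(y_1+\pi_1)\big)\prod_{i=2}^k\big(1+\chi_S(v_i)\pi_i\big).
\end{align*}
Since $0\le\Lambda_S\le2^{k+1}$ and $\E_*\Lambda_S=1$, we have $\E_*\Lambda_S^2\le2^{k+1}$.

Expand functions in the characters $\prod_i\chi_{T_i}(v_i)$, with coefficients depending on the other variables. Let $\Pi_S$ be the orthogonal projection that keeps a character if $|T_i\triangle S|\le1$ for some $i$. Each $\pi_i$ has degree at most one in $v_i$, and $|S|\ge4$. Therefore
\[
\Lambda_S=1+y_1\pi_1+\Pi_S\Lambda_S.
\]
Changing the entry $K_{00}$ negates $R_1$ and changes no $u_i$. So $\E_*[\phi\,y_1R_1m_S(v_1)]=0$, and
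\[
\E_*[\phi\,(1+y_1\pi_1)]=\E_*\big[\phi\,(1+(1-\rho)y_1y_1^\circ)\big]=:\mu_0(\phi).
\]
For $k=1$ this is the law in the statement.

A given character is kept by $\Pi_S$ for at most $k(n+1)$ of the $\binom n{n/2}\ge2^n/(n+1)$ sets $S$. Since $\E_*\phi^2\le1$, it follows that
\begin{equation}\label{eq:step2}
\E_S\big(\mu_S-\mu_0(\phi)\big)^2=\E_S\big(\E_*[(\Pi_S\phi)\Lambda_S]\big)^2
\le2^{k+1}\,\E_S\E_*(\Pi_S\phi)^2\le2k(n+1)^22^{k-n}.
\end{equation}
The mean square in the lemma is the sum of \eqref{eq:step2} and the average of \eqref{eq:step1} over $S$. It is at most $(4+2k(n+1)^2)2^{k-n}\le(n+1)^32^{-n/2}$.
\end{proof}

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:sim}.}
Each coordinate of the population gradient is the mean of a query of the listed kind. For adversarial training and IAT, this follows by averaging over the internal randomness.

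For Mixup of $k$ examples at any layer, a coordinate of the gradient is $\sum_i\lambda_iG(\lambda;x_1,\dots,x_k;y_i)$. Here $|G|\le1$, and the weights $\lambda$ are convex and independent of the data. In the $i$th term, exchange examples $1$ and $i$. This preserves the mean and leaves $y_1$ as the only label. Averaging over $\lambda$ gives a one-label query.

At each update the algorithm asks these $M$ queries, rounds each answer to the nearest multiple of $\tau$, and uses the result as $g$. By \eqref{eq:batch}, with probability at least $1-\delta$ every such $g$ is within $\tau/2+\tau/8+\tau/8=3\tau/4$ of the batch average. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Answer a query $\phi$ by $\mu_0(\phi)$ when this is valid, and by its true mean otherwise.

Fix the coins. If all answers are given by $\mu_0$, the algorithm asks queries $\phi_1,\dots,\phi_q$ and outputs a classifier $h$, none of which depends on the key. Let $x^\flat$ be $x$ with its fragile coordinate negated, so that $\|x^\flat-x\|_\infty=\epsilon$. Define one more query,
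\[
\phi_{q+1}(x,y)=(1-p)\,\one\{h(x)\ne y\}+p\,\one\{h(x^\flat)\ne y\}.
\]
By Lemma~\ref{lem:key}, Markov's inequality and a union bound, all $q+1$ true means are within $2^{-n/8}$ of their values under $\mu_0$, except with probability
\[
(q+1)\,2^{n/4}\Delta\le4(n+1)^32^{-n/8}.
\]
Outside this exceptional event the algorithm does output $h$, and
\[
(1-p)\Err_0(h)+p\Err_\epsilon(h)\ge\mu_{S,K}(\phi_{q+1})\ge\mu_0(\phi_{q+1})-2^{-n/8}.
\]

It remains to show that $\mu_0(\phi_{q+1})\ge p_\rho$. Under $\mu_0$, with probability $\rho$ the label is independent of the input, and the error is $1/2$. Otherwise $y=y^\circ$. The mean of $\phi_{q+1}$ is then the error of $h$ when the fragile and noisy coordinates carry two copies of $y$, each flipped independently with probability $p$, and the other coordinates are independent of $y$. Both copies are wrong with probability $p^2$. They disagree with probability $2p(1-p)$, and $y$ is then conditionally uniform. So the Bayes error is $p^2+p(1-p)=p$, which proves \eqref{eq:frontier}.

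For Gaussian noise, compare the real experiment with a reference experiment. The latter draws the same key and batches but answers $\mu_0(\phi)+N(0,\varsigma^2)$. There the queries and the output are independent of the key and the batches. So \eqref{eq:frontier} fails with probability at most $2^{n/4}\Delta$, by the argument for $\phi_{q+1}$. Also, each batch average differs from $\mu_0(\phi)$ by at most $\Delta+1/B$ in mean square. By the chain rule, the relative entropy of the reference experiment with respect to the real one is at most $q(\Delta+1/B)/(2\varsigma^2)$. Pinsker's inequality gives the claim. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
Put $w^*=-s/2$.

\emph{Step 1: a moment identity.} The sign $R$ is uniform, because $(K_{01},\dots,K_{0n})\ne0$. Given $u$, the vector $v$ has density $1+\rho R\chi_Sm_S$. Since $|S|\ge4$,
\[
\E[v_j\mid u]=0,\qquad\E[y\mid u]=\rho R/2,\qquad\E[yv_j\mid u]=\rho Rs_j/n.
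\]
Thus $\E v_j=\E[Rv_j]=\E[yv_j]=\E R=0$, while $\E[yRv_j]=\rho s_j/n$ and $\E[yR]=\rho/2$.

Let $\Gamma$ be any function of the three signs $y,y',RR'$. Let $\hat\Gamma$ be the coefficient of their product in its multilinear expansion. The two examples are independent, so only this monomial survives multiplication by $v_j$ or $v_j'$:
\begin{equation}\label{eq:moment}
\E[\Gamma v_j]=\E[\Gamma v_j']=\hat\Gamma\,\frac{\rho^2s_j}{2n}.
\end{equation}
In particular both means vanish if $\Gamma$ depends only on $y,y'$.

\emph{Step 2: the network near an example.} On a neighborhood of the $\epsilon$-ball around $x$ we have $\sigma(z^u_i)=u_i$ and $\omega(z^v_j)=v_j$, because $1-\epsilon>1/3+\gamma$. Let $N$ count the $j\in S$ with $v_j=-1$. Then $y=(-1)^N$ and $\langle w^*,v\rangle=N-n/4$. Both $n/4$ and $\sum_iu_i$ are even. With $t=z_0/(8\epsilon)$, we obtain on this ball
\begin{equation}\label{eq:local}
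f_0(z)=\psi(t),\qquad f_w(z)=y\,\psi\big(t+\langle w-w^*,v\rangle\big).
\end{equation}
Here $|t|\le1/8$, and $\psi>0$ on $(-\frac12,\frac12)$. So every $w$ with $\|w-w^*\|_1\le1/4$ has zero robust error.

The slopes of $\psi$ are positive near $[-\frac18,\frac18]$. By \eqref{eq:local}, PGD changes only the blank coordinate. It returns $\hat x_0=-\epsilon y$ at $w=0$, and $\hat x_0=-\epsilon$ at $w=w^*$.

\emph{Step 3: the network on a mixture.} There are three ranges of $\lambda$.
\begin{itemize}
\item \emph{Middle:} $|2\lambda-1|\le1/3$, with probability $1/3$. Here $\sigma(z^u_i)=u_iu_i'$ and $\omega(z^v_j)=(v_j+v_j')/2$.
\item \emph{Outer:} $|2\lambda-1|\ge1/3+\gamma$. Here $\sigma(z^u_i)$ and $\omega(z^v_j)$ take their values at the example with the larger weight.
\item \emph{Remaining:} this range has probability $\gamma$. It contributes at most $\gamma$ in absolute value to any gradient coordinate, whichever slope is used at a breakpoint.
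\end{itemize}

\emph{Step 4: the gradient at $w=0$.} Clean mixtures have $t=0$, and adversarial mixtures have $t=-\ty/8$. For outer $\lambda$, the derivative of the loss in $w_j$ is a function of $(\lambda,y,y')$ times $v_j$ or $v_j'$. Its mean is zero by \eqref{eq:moment}.

For middle $\lambda$, \eqref{eq:phase} gives $f_0=RR'\psi(t)$. Since $\tanh$ is odd, the derivative in $w_j$ is $\Gamma\cdot(v_j+v_j')/2$, where
\[
\Gamma=\tfrac12\tanh(\psi(t)/2)\,\psi'(t)-\tfrac12RR'\,\ty\,\psi'(t).
\]
For clean mixtures $\psi'(t)=1/4$, so $\hat\Gamma=0$. For adversarial mixtures, $t=1/8$ if $y=y'=-1$, and $t\le1/24$ otherwise. Hence
\[
\ty\,\psi'(t)=\frac{\ty}4-\frac{(1-y)(1-y')}{16},\qquad\text{and so}\qquad\hat\Gamma=\frac1{32}.
\]
The loss $\Lc_a$ has weight $1/2$, and $\frac12\cdot\frac13\cdot\frac1{32}\cdot\frac{\rho^2}{2n}=\kappa$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla\Lc(0)-\kappa s\|_\infty\le\gamma,\qquad\|\nabla\Lc_a(0)-2\kappa s\|_\infty\le\gamma.
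\end{equation}
By \eqref{eq:round}, $\|g-\kappa s\|_\infty\le15\tau/16$. Both vectors lie in $\tau\Z^n$, so they are equal and $w_1=w^*$.

For the last sentence of the theorem, \eqref{eq:grad} gives $\|g-\kappa s\|_\infty\le\kappa/(2n)$. Then $\|w_1-w^*\|_1\le1/4$, and Step 2 applies.

\emph{Step 5: the gradient at $w^*$.} Now $t$ is the constant $0$ for clean mixtures and $-1/8$ for adversarial ones. For outer $\lambda$, the derivative is again a function of $(\lambda,y,y')$ times $v_j$ or $v_j'$, and has mean zero. For middle $\lambda$, the argument of $\psi$ is congruent modulo $2$ to
\[
\vartheta=t+\langle u,u'\rangle+(N+N')/2.
\]
This is never a breakpoint. The derivative in $w_j$ is
\[
\tfrac12\Big(\tanh(\psi(\vartheta)/2)\,\psi'(\vartheta)-\ty\,\psi'(\vartheta)\Big)\frac{v_j+v_j'}2.
\]
The first term in the bracket has period $1$ in $\vartheta$. It therefore depends only on $yy'=(-1)^{N+N'}$, and contributes zero by \eqref{eq:moment}.

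For the second term, condition on $\lambda,u,u',v'$. Then $\ty\psi'(\vartheta)$ is a function of $N$, bounded by $1$, that changes sign when $N$ increases by $2$. So it equals $\mathrm{Re}(c\,\mathrm i^N)$ for a complex number $c$ with $|c|\le\sqrt2$. Every Fourier coefficient of
\[
\mathrm i^N=\prod_{l\in S}\Big(\frac{1+\mathrm i}2+\frac{1-\mathrm i}2\,v_l\Big)
\]
has modulus at most $2^{-n/4}$. The Fourier coefficients of $(1+\rho R\chi_Sm_S)(v_j+v_j')/2$ have absolute values summing to at most $2$. The second term therefore contributes at most $2^{1-n/4}$.

The assumptions $2^{3-n/8}\le\tau<1$ imply $2^{1-n/4}<\tau/16$. By \eqref{eq:round},
\[
\|g\|_\infty\le\gamma+2^{1-n/4}+7\tau/8<\tau.
\]
So $g=0$, and the iterates stay at $w^*$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:mixup}.}
The sign of $-x_0$ classifies $\D'_{S,K}$ perfectly. A unary query to $\D'_{S,K}$ is a unary query to $\D_{S,K}$, since $x_0$ is computed from $y$. The adversary can reset $x_0$ to zero, so the robust error on $\D'_{S,K}$ is at least the standard error on $\D_{S,K}$. Repeat the proof of Theorem~\ref{thm:lower} with $\phi_{q+1}=\one\{h(x)\ne y\}$. For $\rho=1$ we have $\mu_0(\phi_{q+1})=1/2$, which gives the lower bound.

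At $w=0$, the Mixup gradient on $\D'_{S,K}$ equals $\nabla\Lc_a(0)$ on $\D_{S,K}$. By \eqref{eq:round} and \eqref{eq:grad}, $g=2\kappa s$, and so $w_1=w^*$. On the $\epsilon$-balls of the new task $|t|\le1/4$. Thus \eqref{eq:local} gives zero robust error. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
Put $\gamma=\tau/16$. Exchanging the two examples and replacing $\lambda$ by $1-\lambda$ leaves a mixture unchanged. So we may take $\lambda$ uniform on $[1/2,1]$. Call $\lambda$ \emph{good} if $1/2+\gamma<\lambda<1-\gamma$. This fails with probability $4\gamma$.

\emph{Decoding.} Let $\dec_1$ be $0$ on $[0,\frac12-\gamma]$ and $1$ on $[\frac12+\gamma,1]$. Let $\dec_2$ be $0$ on $\{0\}\cup[\frac12+\gamma,1-\gamma]$ and $1$ on $[\gamma,\frac12-\gamma]\cup\{1\}$. Extend both piecewise linearly. For bits $e,e'$ and good $\lambda$, they map $\lambda e+(1-\lambda)e'$ to $e$ and $e'$ respectively. ReLU units compute Boolean gates exactly on bits. A network can therefore evaluate a circuit on two binary strings from their mixture.

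\emph{Rounds.} Each update is one round. Round $t\le T$ has an answer parameter $\theta_t$ and a clock parameter $c_t$, both initially zero. Set $c_0=1$. We maintain the following invariant before round $t$:
\begin{itemize}
\item all trained parameters lie in $\tau\Z\cap[-2,2]$;
\item the clocks $c_1,\dots,c_{t-1}$ are nonzero;
\item the parameters of rounds $t,\dots,T$ are zero.
\end{itemize}
Then
\[
A_i=\min\{|c_{i-1}|-\tau/2,\ \tau/2-|c_i|\}
\]
equals $\tau/2$ for $i=t$ and is at most $-\tau/2$ for $i\ne t$.

A parameter enters the network through the gate
\[
P(\theta,G)=\max\{\theta+8G/\tau,0\}-\max\{8G/\tau,0\}.
\]
This gate vanishes near every point with $G\le-\tau/2$ and $|\theta|\le2$. At $\theta=0$ it vanishes for every $G$. Its derivative in $\theta$ there is $\one\{G>0\}$ when $G\ne0$, and any convention at $G=0$ gives a value in $[0,1]$.

Finally, let $F$ be a piecewise linear function of $|c_T|$ that is $0$ below $\tau/4$ and $1$ above $3\tau/4$. Write $\clip(z,c)=\max\{-c,\min\{z,c\}\}$.

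\emph{Part (a).} Split each query into four according to the two labels. So $T=4q$, and round $t$ must estimate the probability of an event $\mathcal E_t$ on which $(y,y')$ has a fixed value $(\alpha_t,\alpha_t')$. Take any $\tau\le\tau_0/64$.

Let $\zeta_0=(1-z_0/\epsilon)/2$, and let $\zeta$ consist of $\zeta_0$ followed by the mixed value of $\enc$. Let $C_t$ be the circuit for $\mathcal E_t$, evaluated on $\dec_1(\zeta)$ and $\dec_2(\zeta)$, with the first bit of each read as a label. The circuit obtains the earlier answers from $\theta_1,\dots,\theta_{t-1}$, as described below. Define
\[
G_t=\min\{A_t,\ |\zeta_0-\tfrac12|-\gamma,\ C_t-\tfrac12\},\qquad
G_t^\pm=\min\{A_t,\ \pm(\zeta_0-\tfrac12)-\gamma\},
\]
\[
f=\clip\Big(\frac{z_0}{2\epsilon},1-F\Big)+\clip(H,F)
+\sum_{t=1}^T\Big(P(\theta_t,G_t)+P(c_t,G_t^+)-P(c_t,G_t^-)\Big).
\]

Assume the invariant before round $t$. Then $f=\clip(z_0/(2\epsilon),1)$ identically, and only $\theta_t$ and $c_t$ can have nonzero derivatives. A zero batch gradient has only the admissible rounding zero, so no other parameter moves.

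On clean mixtures $\zeta_0=1/2$. All of $G_t,G_t^\pm$ are then negative, so $\Lc_c$ has zero gradient. PGD returns $\hat x_0=-\epsilon y$ and changes nothing else. On adversarial mixtures, $\zeta$ is therefore the mixture of the binary strings $(\frac{1+y}2,\enc(x))$ and $(\frac{1+y'}2,\enc(x'))$. Moreover $f=-\ty/2$, and so
\[
\partial_q\ell=-J(\ty),\qquad J(\ty)=\tfrac12\big(\ty+\tanh(\ty/4)\big).
\]
The function $J$ has the sign of $\ty$ and satisfies $|\ty|/2\le|J(\ty)|\le1$.

For good $\lambda$ we have $|\zeta_0-\frac12|=|\ty|/2>\gamma$. Hence $\partial_{\theta_t}f=\one\{\mathcal E_t\}$ and $\partial_{c_t}f=\sgn\ty$. The other values of $\lambda$ change the gradient of $\Lc$ by at most $2\gamma$. Since $2\gamma+7\tau/8=\tau$, the update gives
\[
\big|\theta_t-\bar J_t\Pr[\mathcal E_t]\big|\le\tau,\qquad
c_t\ge\tfrac12\E|J(\ty)|-\tau,
\]
where $\bar J_t=\frac12\E_\lambda J(\lambda\alpha_t+(1-\lambda)\alpha_t')$ is a known constant. We have $|\ty|\ge2\lambda-1$, which has mean $1/2$. So $|\bar J_t|\ge1/8$ and $c_t\ge1/8-\tau>0$. The invariant is preserved.

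The four ratios $\theta_t/\bar J_t$ of one query sum to its mean up to an error of $32\tau\le\tau_0/2$. Rounding the sum to the nearest multiple of $\tau_0$ gives a valid answer. Each $\theta_t$ has $O(1/\tau)$ possible values. So a ReLU subnetwork of size $\mathrm{poly}(1/\tau)$ computes the bits of this answer by table lookup.

After round $T$, all $A_i$ are at most $-\tau/2$ and $F=1$. Hence $f=\clip(H,1)$ on all of $\R^d$, and this has the sign of $H$.

\emph{Part (b).} Now $\zeta$ is the mixed value of $\enc$ alone, and $C_t$ computes a Boolean function $C(x,x')$. Put $G_t=\min\{A_t,C_t-\frac12\}$. Let $I_t$ be a piecewise linear function of $A_t$ that is $0$ for $A_t\le0$ and $1$ for $A_t\ge\tau/4$. Use
\[
f=\clip(H,F)+\sum_{t=1}^T\Big(\beta_tI_t+P(\theta_t,G_t)+P(c_t,A_t)\Big).
\]
At initialization, draw $\nu$ uniformly from $[0,1/4]$. Each fixed constant $\beta_t$ is chosen so that $\nu_t=\tanh(\beta_t/2)$ is either $\nu$ or $\nu+1/2$.

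Before round $t$, the network is the constant $\beta_t$. The population gradient in $c_t$ is $(\nu_t-\E y)/2$. For both possible values of $\nu_t$ this has modulus at least $\tau$, except with probability $32\tau$ over $\nu$. By \eqref{eq:round}, the clock then becomes nonzero in every round.

The population gradient in $\theta_t$ is within $4\gamma$ of
\[
\tfrac12\Big(\nu_t\,\E C-\tfrac34\E[yC]-\tfrac14\E[y'C]\Big).
\]
After the update, $-\theta_t$ is within $2\tau$ of this number. Spend three rounds on each $C$. Use $\nu$ in the first and $\nu+1/2$ in the second, which together determine $\E C$. In the third, use $\nu$ and exchange the arguments of $C$. This exchanges the coefficients $3/4$ and $1/4$, and so determines $\E[yC]$. All errors are $O(\tau)$.

A Boolean one-label query of order two has the form $\frac{1+y}2C_+(x,x')+\frac{1-y}2C_-(x,x')$. Six rounds therefore estimate it within $O(\tau)$. Take $\tau$ to be a sufficiently small constant times $\min\{\tau_0,\delta\}$, and conclude as in part (a). \qed

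\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2021)]{abbe21} Abbe, E., Kamath, P., Malach, E., Sandon, C., Srebro, N., 2021. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.

\bibitem[Abbe and Sandon(2020)]{abbe20} Abbe, E., Sandon, C., 2020. Poly-time universality and limitations of deep learning. arXiv:2001.02992.

\bibitem[Barzilai and Shamir(2026)]{barzilai} Barzilai, D., Shamir, O., 2026. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

\bibitem[Blom(1984)]{blom} Blom, R., 1984. An optimal class of symmetric key generation systems. EUROCRYPT.

\bibitem[Blum et~al.(1994)]{blum94} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S., 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.

\bibitem[Blum et~al.(2003)]{bkw} Blum, A., Kalai, A., Wasserman, H., 2003. Noise-tolerant learning, the parity problem, and the statistical query model. Journal of the ACM 50.

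\bibitem[Bubeck et~al.(2018)]{bubeck} Bubeck, S., Price, E., Razenshteyn, I., 2018. Adversarial examples from computational constraints. arXiv:1805.10204.

\bibitem[Carratino et~al.(2020)]{carratino} Carratino, L., Ciss\'e, M., Jenatton, R., Vert, J.-P., 2020. On Mixup regularization. arXiv:2006.06049.

\bibitem[Daniely and Malach(2020)]{daniely} Daniely, A., Malach, E., 2020. Learning parities with neural networks. NeurIPS.

\bibitem[Degwekar et~al.(2019)]{degwekar} Degwekar, A., Nakkiran, P., Vaikuntanathan, V., 2019. Computational limitations in robust classification and win-win results. arXiv:1902.01086.

\bibitem[Feldman and Ghazi(2017)]{fg} Feldman, V., Ghazi, B., 2017. On the power of learning from $k$-wise queries. arXiv:1703.00066.

\bibitem[Hanneke and Shaeiri(2026)]{hanneke} Hanneke, S., Shaeiri, A., 2026. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

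\bibitem[Kearns(1998)]{kearns} Kearns, M., 1998. Efficient noise-tolerant learning from statistical queries. Journal of the ACM 45.

\bibitem[Kurakin et~al.(2016)]{kurakin} Kurakin, A., Goodfellow, I., Bengio, S., 2016. Adversarial machine learning at scale. arXiv:1611.01236.

\bibitem[Lamb et~al.(2019)]{lamb} Lamb, A., Verma, V., Kawaguchi, K., Kannala, J., Bengio, Y., 2019. Interpolated Adversarial Training: Achieving robust neural networks without sacrificing too much accuracy. arXiv:1906.06784.

\bibitem[Madry et~al.(2018)]{madry} Madry, A., Makelov, A., Schmidt, L., Tsipras, D., Vladu, A., 2018. Towards deep learning models resistant to adversarial attacks. ICLR.

\bibitem[Montasser(2026)]{montasser} Montasser, O., 2026. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

\bibitem[Nakkiran(2019)]{nakkiran} Nakkiran, P., 2019. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532.

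\bibitem[Oh and Yun(2023)]{oh} Oh, J., Yun, C., 2023. Provable benefit of Mixup for finding optimal decision boundaries. arXiv:2306.00267.

\bibitem[Raghunathan et~al.(2020)]{raghunathan} Raghunathan, A., Xie, S.~M., Yang, F., Duchi, J., Liang, P., 2020. Understanding and mitigating the tradeoff between robustness and accuracy. ICML.

\bibitem[Tsipras et~al.(2018)]{tsipras} Tsipras, D., Santurkar, S., Engstrom, L., Turner, A., Madry, A., 2018. Robustness may be at odds with accuracy. arXiv:1805.12152.

\bibitem[Verma et~al.(2019)]{manifold} Verma, V., Lamb, A., Beckham, C., Najafi, A., Mitliagkas, I., Lopez-Paz, D., Bengio, Y., 2019. Manifold Mixup: Better representations by interpolating hidden states. ICML.

\bibitem[Yang et~al.(2020)]{yang} Yang, Y.-Y., Rashtchian, C., Zhang, H., Salakhutdinov, R., Chaudhuri, K., 2020. A closer look at accuracy vs.\ robustness. arXiv:2003.02460.

\bibitem[Zhang et~al.(2017)]{mixup} Zhang, H., Ciss\'e, M., Dauphin, Y.~N., Lopez-Paz, D., 2017. mixup: Beyond empirical risk minimization. arXiv:1710.09412.

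\bibitem[Zhang et~al.(2019)]{trades} Zhang, H., Yu, Y., Jiao, J., Xing, E.~P., El~Ghaoui, L., Jordan, M.~I., 2019. Theoretically principled trade-off between robustness and accuracy. arXiv:1901.08573.

\bibitem[Zhang et~al.(2021)]{zhang21} Zhang, L., Deng, Z., Kawaguchi, K., Ghorbani, A., Zou, J., 2021. How does Mixup help with robustness and generalization? ICLR. arXiv:2010.04819.

\bibitem[Zou et~al.(2023)]{zou} Zou, D., Cao, Y., Li, Y., Gu, Q., 2023. The benefits of Mixup for feature learning. arXiv:2303.08433.

\end{thebibliography}
\end{document}
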